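\documentclass[11pt,english]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp tail conditions for Bayesian information fusion\\
under general convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thakur showed that if the prior is sub-Gaussian and the posterior
characteristic function has symmetric zeros, then the posterior mean is an
optimal fusion rule for a class of entire, even, convex costs. We find the
sharp tail conditions for this result. It is enough that one tail of the prior
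decay faster than $e^{-rx^{3/2}}$ and the other faster than $e^{-rx\log x}$,
for every $r$. Symmetry of the zeros is then necessary and sufficient for
optimality under all even convex costs. The result fails if either tail
condition is imposed for only one $r$, however large. For a fixed rate $r$ at
the exponent $3/2$, the possible third cumulants of the posterior form exactly
the interval $[-1/(9r^{2}),\,4/(45r^{2})]$, and both endpoints are attained by
distributions built from the Airy function. For every tail exponent $p>1$, we
reduce optimality to $\lfloor1/(2p-2)\rfloor$ polynomial costs, and we obtain
the best constants at each of the critical exponents $3/2,5/4,7/6,\dots$.
\end{abstract}

\noindent Keywords: data fusion, posterior mean, convex costs, entire
characteristic functions, cumulants, Airy function\\

\noindent AMS subject classification: 62C10, 60E10, 30D15

\section{Introduction\label{SecIntro}}

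A fusion center turns the outputs of several sensors into a single decision
about an unknown object. The best way of doing so depends on the cost assigned
to an error, which is seldom known precisely. It is therefore useful to know
when the posterior mean, which is optimal for the quadratic cost, is optimal
for other costs too. A classical observation, going back to Sherman
\cite{Sh58} (see also \cite[Section 2.4]{VT68}), is that it is optimal for all
even convex costs if the posterior is symmetric. Under Gaussian noise this
symmetry forces a Gaussian prior \cite{BDLP23,LMP18}, but general sensors allow
any symmetric posterior. Thakur \cite[Theorem 4]{Th14} gave a criterion for
general sensors in terms of the complex zeros of the posterior characteristic
function. If the prior is sub-Gaussian and these zeros are symmetric about the
origin, then the posterior mean is optimal for each cost that is entire, even,
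nonnegative, convex and comparable to a power at infinity.\\

Behind this criterion is the question of how much the zeros of a
characteristic function say about the distribution. Marcinkiewicz \cite{Ma39}
proved that an entire characteristic function of finite order with no zeros is
Gaussian. Ostrovskii \cite{Os62} weakened finite order to a growth condition
that just excludes the Poisson law, and Eremenko and Fryntov \cite{EF21} proved
a stable version. Sub-Gaussian laws whose characteristic functions have only
real zeros are symmetric; see \cite{BCG23}. These results restrict the location
of the zeros, whereas symmetric zeros may be arbitrarily numerous and spread
over the plane. In the direction of existence, the arguments, zero sets and
indicators of characteristic functions are studied in \cite{Il76},
\cite{KO82} and \cite{GO82}, respectively. The factorization argument of
\cite{Th14} extends with little change to priors with both tails of order
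$e^{-|x|^{p}}$, $p>3/2$. We know of no earlier work that decides whether this
exponent is the true limit, treats the two tails separately, or describes what
happens at and beyond the limit.\\

This paper settles these questions. We show that only one tail needs the
exponent $3/2$, while the other need only be lighter than every Poisson tail,
and that both thresholds are sharp. For heavier tails, symmetric zeros still
force all but finitely many odd cumulants to vanish. We determine which ones can
survive, and we find the best bounds on the last of them at each critical
exponent. The results are stated in Section \ref{SecMain} and proved in
Appendix A. Section \ref{SecExamples} gives explicit scenarios at the two
thresholds, and Section \ref{SecNumerical} describes how to test and correct the
posterior mean when the criterion is no longer sufficient.

\section{Mathematical framework and optimality results\label{SecMain}}

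Let $H$ be a real random variable, the object, and let $\bA$ be the collection
of sensor outputs. We place no restriction on $\bA$; in particular, the sensors
need not have densities or be conditionally independent. A fusion rule is a real
random variable $C$ that is conditionally independent of $H$ given $\bA$, so
randomized rules are allowed. It is \emph{optimal} for a cost $W$ if it
minimizes the Bayes risk $E(W(C-H))$. The rule of interest is the deterministic
one,
\[
f(\bA)=E(H|\bA).
\]
It takes values in any interval that contains the range of $H$, so it remains
optimal if decisions are confined to such an interval.\\

For a random variable $X$ with an entire moment generating function
$L(s)=E(e^{sX})$, the cumulants are defined by
$\log L(s)=\sum_{j\geq1}\kappa_{j}s^{j}/j!$ near $s=0$. We say that $X$ has
\emph{symmetric zeros} if $L(s)$ and $L(-s)$ have the same complex zeros, counted
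with multiplicity. For the posterior we write
$L_{\ba}(s)=E(e^{sH}|\bA=\ba)$ and $\kappa_{j}(\ba)$. The function used in
\cite{Th14} is $L_{\ba}(-2\pi iz)$. Multiplicities are not mentioned in the
statement there, but they are used in its proof, and we will see in Section
\ref{SecExamples} that they are needed. We begin with the classical link between
costs and symmetry \cite{Sh58,VT68}.

\begin{prop}\label{PropCosts}
Suppose that $E(e^{\rho|H|})<\infty$ for all $\rho>0$. For an integer $k\geq2$,
the rule $f$ is optimal for all of $x^{4},x^{6},\dots,x^{2k}$ if and only if
$\kappa_{3}(\bA)=\kappa_{5}(\bA)=\dots=\kappa_{2k-1}(\bA)=0$ almost surely. It
is optimal for every even convex $W:\R\to\R$ if and only if the posterior is
almost surely symmetric about its mean.
\end{prop}

We use two conditions on the prior. With $x_{+}=\max(x,0)$, they are
\begin{gather}
E\big(e^{\rho|H|\log(1+|H|)}\big)<\infty\quad\text{for every }\rho>0,
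\label{CondP}\\
E\big(e^{rH_{+}^{p}}\big)<\infty,\label{CondT}
\end{gather}
where $p>1$ and $r>0$. Condition (\ref{CondT}) concerns the right tail only, and
replacing $H$ by $-H$ gives the corresponding results for the left tail. Our
main theorem is the following.

\begin{thm}\label{ThmMain}
Suppose that $H$ satisfies (\ref{CondP}), and satisfies (\ref{CondT}) with
$p=3/2$ for every $r>0$. Then the following are equivalent.
\begin{enumerate}
\item[(a)] The posterior almost surely has symmetric zeros.
\item[(b)] The posterior is almost surely symmetric about its mean.
\item[(c)] The rule $f$ is optimal for every even convex cost $W:\R\to\R$.
\end{enumerate}
\end{thm}

Every sub-Gaussian prior satisfies these hypotheses, so Theorem \ref{ThmMain}
contains \cite[Theorem 4]{Th14}. No smoothness or growth condition is placed on
$W$. The tail hypotheses alone allow $L_{\ba}$ to have infinite order, so the
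Hadamard factorization is not available. The proof instead transfers
information from the light tail to the heavy one across the imaginary axis. It
gives a quantitative result for every tail exponent.

\begin{thm}\label{ThmCumulants}
Suppose that $H$ satisfies (\ref{CondP}), and satisfies (\ref{CondT}) for some
$p>1$ and $r>0$. Let $q=p/(p-1)$, and suppose that the posterior almost surely
has symmetric zeros. Then almost surely $\kappa_{j}(\bA)=0$ for every odd $j>q$.
If $q$ is an odd integer $n$, and
\[
\eps=(-1)^{(n-1)/2},\qquad S=\sin^{n}\frac{\pi}{2n},\qquad
B=\frac{(n-1)!\,S}{(rp)^{n-1}},
\]
then almost surely
\begin{equation}
-\frac{B}{1-2\eps S}\leq\eps\,\kappa_{n}(\bA)\leq B.\label{Bounds}
\end{equation}
In particular, when $p=3/2$,
\begin{equation}
-\frac{1}{9r^{2}}\leq\kappa_{3}(\bA)\leq\frac{4}{45r^{2}}.\label{Bounds3}
\end{equation}
\end{thm}

These bounds depend only on $p$ and $r$. They do not involve the sensors, the
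variance, or the value of the expectation in (\ref{CondT}). Together with
Proposition \ref{PropCosts}, the theorem reduces the whole class of even convex
costs to a finite list.

\begin{cor}\label{CorFinite}
Under the hypotheses of Theorem \ref{ThmCumulants}, $f$ is optimal for every
even convex cost if and only if it is optimal for the $\lfloor1/(2p-2)\rfloor$
costs $x^{2k}$ with $2\leq k\leq(q+1)/2$.
\end{cor}

The list is empty for $p>3/2$, consists of $x^{4}$ for $5/4<p\leq3/2$, consists
of $x^{4}$ and $x^{6}$ for $7/6<p\leq5/4$, and so on. We next show that the
constants in (\ref{Bounds}) are best possible, and that the odd cumulants of
orders $3,\dots,n-2$ are subject to no constraint.

\begin{thm}\label{ThmSharp}
Let $n\geq3$ be odd, $p=n/(n-1)$ and $r>0$. Let $c_{3},c_{5},\dots,c_{n}$ be
real numbers such that $c_{n}$, in place of $\kappa_{n}(\bA)$, satisfies
(\ref{Bounds}), with strict inequalities if $n\geq5$. Then there is a fusion
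problem with one binary sensor $A$, whose likelihood is positive, continuous and
nonconstant, with the following properties. The prior satisfies (\ref{CondT})
and $E(e^{r'|H|^{p}})<\infty$ for some $r'>0$. Both posteriors have symmetric
zeros and satisfy $\kappa_{j}=c_{j}$ for $j=3,5,\dots,n$.
\end{thm}

Taking $n=3$ shows that (\ref{Bounds3}) is the exact range of the third cumulant.
It also shows that ``every $r$'' in Theorem \ref{ThmMain} cannot be replaced by
a single $r$, and hence that $3/2$ cannot be lowered. Now let $p\leq3/2$, let
$n$ be the largest odd integer not exceeding $p/(p-1)$, and take $c_{n}$ small
and nonzero and the other $c_{j}$ zero. By Proposition \ref{PropCosts}, $f$ is
then optimal for every cost in the list of Corollary \ref{CorFinite} except the
last, so the list cannot be stopped earlier for any $p$.\\

Theorem \ref{ThmMain} also extends to vector-valued objects.

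\begin{cor}\label{CorVector}
Let $H$ take values in $\R^{N}$ and satisfy (\ref{CondP}), and let each
coordinate satisfy (\ref{CondT}) with $p=3/2$ for every $r$. Put
$L_{\ba}(s)=E(e^{s\cdot H}|\bA=\ba)$. Suppose that for almost every $\ba$,
$L_{\ba}(s)$ is the product of $L_{\ba}(-s)$ and an entire function without zeros
on $\mathbb{C}^{N}$. Then $f$ is optimal for every even convex $W:\R^{N}\to\R$.
\end{cor}

\section{Example data fusion scenarios\label{SecExamples}}

We first give the distribution that is extremal in (\ref{Bounds3}). The
Marcinkiewicz theorem says that a cumulant generating function cannot be a cubic
polynomial. In this example its odd part is one.

\begin{prop}\label{PropAiry}
There is a constant $Z>0$ such that
\begin{equation}
L(s)=\frac{e^{24s^{3}}}{2\pi iZ}\int_{\re w=\xi}
\frac{e^{4w^{3}+36s^{2}w}}{(w^{2}-9s^{2})(w^{2}-s^{2})^{3}}\,dw,
\qquad\xi>3|\re s|,\label{AiryL}
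\end{equation}
is the moment generating function of a random variable $X$ with a positive
continuous density. It satisfies $L(s)=e^{48s^{3}}L(-s)$, so $X$ has symmetric
zeros, $\kappa_{3}=144$, and all its other odd cumulants vanish. Moreover,
\[
E\exp\bigg(\frac{X_{+}^{3/2}}{18\sqrt{5}}\bigg)<\infty,\qquad
E\exp\bigg(\frac{(-X)_{+}^{3/2}}{36}\bigg)<\infty.
\]
\end{prop}

Since $4(18\sqrt{5})^{2}/45=36^{2}/9=144$, the variable $X$ attains the upper
bound in (\ref{Bounds3}) and $-X$ attains the lower one, each at its own rate
$r$.\\

The next scenario shows that (\ref{CondP}) is sharp, even when the other tail is
absent. Let $A$ be uniform on $\{1,2\}$, let $N$ be Poisson with mean $A$ given
$A$, and let $H=-\delta N$ with $\delta>0$. Then $H\leq0$, so (\ref{CondT}) holds
for all $p$ and $r$. Since $\log P(N=k)\sim-k\log k$, the expectation in
(\ref{CondP}) is finite for all $\rho<1/\delta$. The function
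$L_{a}(s)=\exp(a(e^{-\delta s}-1))$ has no zeros, yet
$\kappa_{j}(a)=-a\delta^{j}\neq0$ for all odd $j$. As $\delta$ is arbitrary,
Theorems \ref{ThmMain} and \ref{ThmCumulants} both fail if (\ref{CondP}) is
assumed for only one $\rho$.\\

Finally, multiplicities matter even for a bounded prior. Let $A$ be uniform on
$\{1/4,1/3\}$. Given $A=a$, let $H=Y_{1}+Y_{2}-Y_{3}$, where the $Y_{i}$ are
independent Bernoulli variables with mean $a$. Then
\[
L_{a}(s)=(1-a+ae^{s})^{2}(1-a+ae^{-s}).
\]
Its zero set is symmetric, but double zeros are paired with simple ones. Here
$\kappa_{3}(a)=a(1-a)(1-2a)\neq0$, so $f$ is not optimal for $x^{4}$.

\section{Computational methods\label{SecNumerical}}

Under the hypotheses of Theorem \ref{ThmCumulants}, optimality for all even
convex costs can be checked from the posterior moments of order at most $q$. For
$p>5/4$, nothing beyond the third central moment is needed. If this moment is
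not zero, it also gives the correction for the quartic cost. The posterior risk
of the decision $f(\ba)+\delta$ is smaller than that of $f(\ba)$ by
\[
4\kappa_{3}(\ba)\delta-6\kappa_{2}(\ba)\delta^{2}-\delta^{4}.
\]
The best $\delta$ is the unique real root of
$\delta^{3}+3\kappa_{2}(\ba)\delta=\kappa_{3}(\ba)$, so
$|\delta|\leq|\kappa_{3}(\ba)|^{1/3}$. Dropping the middle term shows that the
gain is at most $3|\kappa_{3}(\ba)|^{4/3}$. At the critical exponent $p=3/2$, it
follows from (\ref{Bounds3}) that the root lies within $(3r)^{-2/3}$ of zero,
and that using $f$ without correction adds at most $3(3r)^{-8/3}$ to the quartic
Bayes risk.

\section{Conclusion\label{SecConclusion}}

Symmetric zeros characterize the optimality of the posterior mean for all even
convex costs up to two sharp thresholds, $x^{3/2}$ for one tail and $x\log x$
for the other. Past the first threshold, finitely many odd cumulants remain, and
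we have found their possible values at each critical exponent. For $n\geq5$ the
constants in (\ref{Bounds}) are best possible, but we have not determined whether
the two endpoints themselves are attained.

\section*{Appendix A: Proofs of Theorems}

We write $s=\sigma+it$, and $M$ and $c$ denote positive constants that may change
from line to line. We use three standard facts about entire functions; see
\cite[Chapter I]{Le80} and \cite[Chapters 4--6]{Bo54}.
\begin{enumerate}
\item[(E1)] If $F\not\equiv0$ is entire and $|F(s)|\leq Me^{M|s|^{n}}$, then its
indicator $h_{F}(\theta)=\limsup_{R\to\infty}R^{-n}\log|F(Re^{i\theta})|$ is finite
and continuous, and $h_{F}(\theta)+h_{F}(\theta+\pi/n)\geq0$. Also
$\log|F(Re^{i\theta})|\leq(h_{F}(\theta)+o(1))R^{n}$ uniformly in $\theta$.
\item[(E2)] An entire function that is $O(e^{\eta|s|})$ for every $\eta>0$, and
grows at most polynomially along some line, is a polynomial.
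\item[(E3)] If $\nu>0$ is not an integer, the canonical product $\Pi$ with zeros
$-j^{1/\nu}$, $j\geq1$, satisfies $|\Pi(w)|\leq Me^{M|w|^{\nu}}$. For each
$\delta>0$, the branch of $\log\Pi$ that vanishes at $0$ satisfies
$\log\Pi(w)=\frac{\pi}{\sin\pi\nu}w^{\nu}+o(|w|^{\nu})$ uniformly in
$|\arg w|\leq\pi-\delta$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{PropCosts}]
Let $Y=H-f(\bA)$ and $\mu_{j}=E(Y^{j}|\bA)$. The posterior risk
$E((\delta-Y)^{2k}|\bA)$ is convex in $\delta$, with derivative $-2k\mu_{2k-1}$
at $0$. Hence $f$ is optimal for $x^{2k}$ if $\mu_{2k-1}=0$ almost surely.
Conversely, the Bayes risk of $f(\bA)+\delta\,\mathrm{sgn}(\mu_{2k-1})$ is a
polynomial in $\delta$ with derivative $-2kE|\mu_{2k-1}|$ at $0$, and this must
vanish if $f$ is optimal. For odd $j\geq3$, the difference $\mu_{j}-\kappa_{j}$
is a sum of products of cumulants, each containing an odd cumulant of order
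between $3$ and $j-2$. The first claim follows by induction.

If $f$ is optimal for all even convex costs, then all the odd $\mu_{j}$ vanish.
The entire function $E(e^{sY}|\bA)$ is then even, so the posterior is symmetric.
Conversely, if the posterior is symmetric and $W$ is even and convex, then for
every $\delta$,
\begin{equation}
E(W(\delta-Y)|\bA)=\tfrac{1}{2}E\big(W(Y-\delta)+W(Y+\delta)\,\big|\,\bA\big)
\geq E(W(Y)|\bA).\label{Convex}
\end{equation}
Averaging over $\delta=C-f(\bA)$ and over $\bA$ shows that $f$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorems \ref{ThmMain} and \ref{ThmCumulants}]
We prove Theorem \ref{ThmCumulants} first. A nonnegative variable with finite
expectation has an almost surely finite conditional expectation, and it suffices
to consider integer $\rho$. So almost every posterior satisfies (\ref{CondP}) and
(\ref{CondT}) and has symmetric zeros. Fix such a posterior, and put $L=L_{\ba}$
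and $u=\log|L|$. The function $u$ is subharmonic, and
\begin{equation}
u(0)=0,\qquad u(\bar{s})=u(s),\qquad u(\sigma+it)\leq u(\sigma).\label{Ridge}
\end{equation}
Let
\begin{equation}
\tau=\tau(r)=\frac{1}{q(rp)^{q-1}}.\label{Tau}
\end{equation}
Young's inequality gives $\sigma x\leq rx_{+}^{p}+\tau\sigma^{q}$ for
$\sigma\geq0$. Also $Rx\leq\rho x\log(1+x)+Re^{R/\rho}$ for $R,x\geq0$, as one
sees by comparing $\log(1+x)$ with $R/\rho$. Therefore
\begin{align}
u(s) & \leq\tau\sigma^{q}+M\qquad(\sigma\geq0),\label{GrowthRight}\\
u(s) & \leq|s|e^{|s|/\rho}+M_{\rho}\qquad(s\in\mathbb{C},\ \rho>0).
\label{GrowthAll}
\end{align}
Because the zeros are symmetric, $L(s)=e^{g(s)}L(-s)$ for an entire function $g$
with $g(0)=0$. It satisfies
\begin{equation}
g(s)=2\sum_{j\text{ odd}}\frac{\kappa_{j}s^{j}}{j!},\qquad
u(s)=u(-\bar{s})+\re g(s).\label{OddPart}
\end{equation}

\emph{Step 1: a local estimate for $g'$.} Let $s_{0}$ be purely imaginary with
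$L(s_{0})\neq0$, and suppose that $u\leq U$ on the circle $|s-s_{0}|=R$, where
$U\geq0$. Since $|u|=2u_{+}-u$ and $u$ is subharmonic, the mean of $|u|$ over the
circle is at most $2U-u(s_{0})$. The circle is invariant under
$s\mapsto-\bar{s}$, so the mean of $|\re g|$ is at most twice this.
Differentiating the Schwarz integral formula gives
\begin{equation}
|g'(s)|\leq\frac{16}{R}\big(2U-u(s_{0})\big),\qquad|s-s_{0}|\leq R/2.
\label{Local}
\end{equation}
With $s_{0}=0$ and (\ref{GrowthAll}), this shows that $g'(s)=O(e^{\eta|s|})$ for
every $\eta>0$.

\emph{Step 2: $g$ is a polynomial.} Let $T$ be real and $R=2|T|+4$, and let
$s_{0}$ maximize $u$ on the segment $J=[i(T-1),i(T+1)]$. Then
$-\infty<u(s_{0})\leq0$. In the half-disc $\{|s|<R,\ \sigma>0\}$, harmonic
measure seen from the point $1$ has the density
\[
\frac{1}{\pi}\left(\frac{1}{1+t^{2}}-\frac{R^{2}}{R^{4}+t^{2}}\right)
\]
on the diameter. On $J$ we have $1+t^{2}\leq R^{2}/4$, so this density is at
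least $3/(\pi R^{2})$, and $J$ has harmonic measure at least $R^{-2}$. By
subharmonicity and (\ref{GrowthRight}),
\[
u(1)\leq R^{-2}u(s_{0})+\tau R^{q}+M.
\]
Thus $-u(s_{0})\leq M(1+|T|)^{q+2}$. By (\ref{Ridge}), $u$ is bounded above on
the strip $|\sigma|\leq2$. Applying (\ref{Local}) to the circle of radius $2$
about $s_{0}$ gives $|g'(iT)|\leq M(1+|T|)^{q+2}$, with $M$ independent of $T$.
By Step 1 and (E2), $g$ is a polynomial.

\emph{Step 3: the leading coefficient.} Here we use an indicator argument of the
kind familiar from Morgan's uncertainty principle \cite{Mo34}. Let $n$ be any odd
integer with $n\geq\max(q,\deg g)$; then $n\geq3$. Define $\eps$ and $S$ from
$n$ as in the statement, and let $\gamma=2\kappa_{n}/n!$ be the coefficient of
$s^{n}$ in $g$. Put $b=\tau$ if $n=q$, and $b=0$ if $n>q$. By
(\ref{GrowthRight}) and (\ref{OddPart}), as $\sigma\to+\infty$,
\[
u(\sigma)\leq(b+o(1))\sigma^{n},\qquad u(-\sigma)\leq(b-\gamma+o(1))\sigma^{n}.
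\]
In view of (\ref{Ridge}), (E1) applies to $L$. Let
$\theta_{0}=\frac{\pi}{2}-\frac{\pi}{2n}$, so that $\cos^{n}\theta_{0}=S$,
$\cos n\theta_{0}=\eps$ and $\pi-\theta_{0}=\theta_{0}+\pi/n$. The numbers
$h_{+}=h_{L}(\theta_{0})$ and $h_{-}=h_{L}(\pi-\theta_{0})$ satisfy
\[
h_{+}\leq bS,\qquad h_{-}\leq(b-\gamma)S,\qquad h_{+}-h_{-}=\eps\gamma,
\qquad h_{+}+h_{-}\geq0,
\]
by (\ref{Ridge}), (\ref{OddPart}) and (E1). It follows that
\begin{equation}
\eps\gamma\leq2bS,\qquad-\eps\gamma\leq2(b-\gamma)S.\label{GammaBounds}
\end{equation}
Since $S\leq1/8$, this is equivalent to
$-2bS/(1-2\eps S)\leq\eps\gamma\leq2bS$. If $\deg g>q$, the choice $n=\deg g$
gives $b=0$ and hence $\gamma=0$, a contradiction. So $\deg g\leq q$, which is
the first claim of Theorem \ref{ThmCumulants}. If $q$ is an odd integer, the
choice $n=q$ gives (\ref{Bounds}), because $n!\,\tau S=B$. For $n=3$ we have
$\eps=-1$, $S=1/8$ and $B=1/(9r^{2})$, which gives (\ref{Bounds3}).

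We now prove Theorem \ref{ThmMain}. If (a) holds, apply Theorem
\ref{ThmCumulants} with $p=3/2$ and let $r\to\infty$ through the integers. This
gives $g(s)=2\kappa_{1}s$ almost surely, so $e^{-\kappa_{1}s}L(s)$ is even and
(b) holds. If (b) holds, then $L(s)=e^{2\kappa_{1}s}L(-s)$, which gives (a). The
equivalence of (b) and (c) is part of Proposition \ref{PropCosts}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorFinite}]
Suppose that $f$ is optimal for the listed costs. The odd cumulants of orders
between $3$ and $q$ vanish by Proposition \ref{PropCosts}, and those of higher
order vanish by Theorem \ref{ThmCumulants}. The posterior is thus symmetric, and
Proposition \ref{PropCosts} applies again. The converse is immediate.
\end{proof}

For Theorem \ref{ThmSharp} we need a way to recognize moment generating functions
from their growth. The realization of prescribed indicators by characteristic
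functions goes back to \cite{GO82}. We must in addition prescribe the quotient
$L(s)/L(-s)$ exactly, and the following saddle point lemma is adapted to this.

\begin{lem}\label{LemPositive}
Let $n\geq3$ be an integer, and let $F$ be entire and positive on $\R$, with
$|F(s)|\leq Me^{M|s|^{n}}$. Suppose that there are $b_{+},b_{-},\delta_{0}>0$
such that:
\begin{enumerate}
\item[(i)] $F(\pm s)\neq0$ for $|\arg s|\leq\delta_{0}$, and the branch $\Lambda$
of $\log F$ that is real on $\R$ satisfies $\Lambda(\pm s)=(b_{\pm}+o(1))s^{n}$
uniformly as $s\to\infty$ in this sector;
\item[(ii)] $h_{F}(\theta)<b_{+}\cos^{n}\theta$ and
$h_{F}(\pi-\theta)<b_{-}\cos^{n}\theta$ for $0<\theta\leq\pi/2$.
\end{enumerate}
Then for all large $v$ there is a positive continuous function $\varphi$ with
$F(s)e^{vs^{2}/2}=\int_{\R}e^{sx}\varphi(x)dx$ for all $s$.
\end{lem}

\begin{proof}
The indicator is even and $h_{F}(\pi/2)<0$, so by (E1) $F$ is bounded on every
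vertical strip. For $v>0$, the integral
\[
\varphi(x)=\frac{1}{2\pi}\int_{\R}F(s)e^{vs^{2}/2-xs}\,dt
\]
is therefore real, continuous in $x$ and independent of $\sigma$. The function
$e^{\sigma x}\varphi(x)$ is bounded for every $\sigma$, and hence integrable for
every $\sigma$. Fourier inversion gives the stated transform. It remains to prove
that $\varphi>0$.

By Cauchy's estimates, the asymptotic formula in (i) may be differentiated in a
smaller sector. So there are $\delta,\sigma_{0}>0$ such that $\Lambda$ is
analytic with $|\Lambda'''(s)|\leq M(1+|\sigma|)^{n-3}$ for $|t|\leq\delta$, and
$\re\Lambda''(s)\geq2c|\sigma|^{n-2}$ for $|\sigma|\geq\sigma_{0}$ and
$|t|\leq\delta|\sigma|$. We claim that, after increasing $\sigma_{0}$ and
decreasing $c$,
\begin{equation}
|F(\sigma+it)|\leq F(\sigma)e^{-c|\sigma|^{n-2}t^{2}},\qquad
|\sigma|\geq\sigma_{0},\ t\in\R.\label{StrictRidge}
\end{equation}
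For $|t|\leq\delta|\sigma|$ this follows from Taylor's formula in $t$, since
$\Lambda'(\sigma)$ is real. For $|t|\geq\delta|\sigma|$, the inequalities in (ii)
hold with a uniform gap by continuity. Then (E1) and (i) give
\[
\log|F(s)|\leq b_{\pm}|\sigma|^{n}-2c|s|^{n}\leq\Lambda(\sigma)-c|s|^{n},
\]
where $\pm$ is the sign of $\sigma$. This proves (\ref{StrictRidge}). For
$|\sigma|\leq\sigma_{0}$ we simply have $|F(\sigma+it)|\leq MF(\sigma)$.

Every real $x$ can be written as $\Lambda'(\sigma)+v\sigma$, because this
continuous function tends to $\pm\infty$ as $\sigma\to\pm\infty$. Put
$V=v+\Lambda''(\sigma)$. For large $v$, $V$ lies between two positive constant
multiples of $v+|\sigma|^{n-2}$, with constants independent of $v$ and $\sigma$.
Integrating along $\re s=\sigma$ shows that $\varphi(x)$ is a positive multiple
of $\int_{\R}Q(y)dy$, where
\[
Q(y)=\frac{F(\sigma+it)}{F(\sigma)}\,e^{-i\Lambda'(\sigma)t-vt^{2}/2},\qquad
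t=y/\sqrt{V}.
\]
The bounds above give $|Q(y)|\leq Me^{-cy^{2}}$, uniformly in $\sigma$ and large
$v$. For fixed $y$ and large $v$ we have $|t|\leq\delta$, and so
\[
\left|\log Q(y)+y^{2}/2\right|\leq M(1+|\sigma|)^{n-3}|y|^{3}V^{-3/2}
\leq M|y|^{3}v^{-1/2}.
\]
By dominated convergence, $\int Q\to\sqrt{2\pi}$ as $v\to\infty$, uniformly in
$\sigma$. Hence $\varphi>0$ everywhere once $v$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
It suffices to find a variable $X$ with a positive continuous density $\varphi$,
the required tails and cumulants, and symmetric zeros. Indeed, let $A$ be uniform
on $\{0,1\}$ and independent of $X$, and put $H=X-A$. Since $X-1\leq H\leq X$,
the prior has the required tails. The posteriors are the laws of $X$ and $X-1$,
and
\[
P(A=a|H=x)=\frac{\varphi(x+a)}{\varphi(x)+\varphi(x+1)}.
\]
This is positive and continuous, and it is nonconstant because the two
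posteriors differ.

For $n=3$, let $X_{0}$ be the variable of Proposition \ref{PropAiry}, which is
proved independently below. For $y>0$, the variable $yX_{0}$ satisfies
(\ref{CondT}) if $r^{2}y^{3}\leq1/1620$, and $-yX_{0}$ does so if
$r^{2}y^{3}\leq1/1296$. Their third cumulants $\pm144y^{3}$ cover all nonzero
points of the interval (\ref{Bounds3}). A Gaussian variable covers $c_{3}=0$.
From now on let $n\geq5$, and put $\alpha_{0}=\pi/(2n)$.

\emph{Step 1: parameters.} Let $g(s)=2\sum_{j=3,5,\dots,n}c_{j}s^{j}/j!$ and
$\gamma=2c_{n}/n!$. By hypothesis, (\ref{GammaBounds}) holds strictly with
$b=\tau$. Choose $b_{+}<\tau$ so close to $\tau$ that, with $b_{-}=b_{+}-\gamma$,
\[
\eps\gamma<2b_{+}S,\qquad-\eps\gamma<2b_{-}S.
\]
Put $\beta=|\gamma|/2$. Let $(b,b')=(b_{+},b_{-})$ if $\eps\gamma\geq0$, and
$(b,b')=(b_{-},b_{+})$ otherwise. Then
\begin{equation}
0\leq\beta<bS,\qquad b'\geq b-2\beta>\tfrac{3}{4}b>0.\label{Params}
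\end{equation}
Fix $\beta_{1}$ with $\beta<\beta_{1}<bS$, and put
$\lambda=\beta_{1}\cot\alpha_{0}$ and $k_{0}=(b_{+}+b_{-})/2$.

\emph{Step 2: an even entire function.} Let $\Pi$ be as in (E3) with $\nu=n/2$,
so that $\sin\pi\nu=\eps$. For $0<\omega<\pi/2$, define
\[
\psi_{\omega}(s)=\Pi\big(e^{i(\pi-2\omega)}s^{2}\big)\,
\Pi\big(e^{-i(\pi-2\omega)}s^{2}\big).
\]
This function is even and positive on $\R$, and its zeros lie on the four rays
$\arg(\pm s)=\pm\omega$. Write $s=Re^{i\theta}$ and $\alpha=\pi/2-\theta$. The
principal arguments of the two points at which $\Pi$ is evaluated are
$2\theta\pm(\pi-2\omega)$ if $|\theta|<\omega$, and $-2\alpha\pm2\omega$ if
$\omega<\theta\leq\pi/2$. So (E3) gives, locally uniformly in $\theta$,
\begin{align*}
\log\psi_{\omega}(s) & =2\pi\sin(n\omega)\,s^{n}+o(R^{n}), &  & |\theta|<\omega,\\
\log|\psi_{\omega}(s)| & =2\pi\eps\cos(n\omega)\cos(n\alpha)\,R^{n}+o(R^{n}),
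 &  & \omega<\theta\leq\pi/2.
\end{align*}
Take $\omega_{1}=\alpha_{0}$ and $\omega_{2}=\pi/2-3\alpha_{0}>\omega_{1}$. Then
$\sin n\omega_{1}=1$, $\cos n\omega_{1}=\sin n\omega_{2}=0$ and
$\cos n\omega_{2}=-\eps$. Define
\[
\psi(s)=\psi_{\omega_{1}}\big((k_{0}/2\pi)^{1/n}s\big)\,
\psi_{\omega_{2}}\big((\lambda/2\pi)^{1/n}s\big),\qquad F=\psi e^{g/2}.
\]
The indicator $k=h_{\psi}$ on $[0,\pi/2]$ is
\[
k(\theta)=\begin{cases}
k_{0}\cos n\theta, & 0\leq\theta\leq\omega_{1},\\
0, & \omega_{1}\leq\theta\leq\omega_{2},\\
-\lambda\cos n\alpha, & \omega_{2}\leq\theta\leq\pi/2,
\end{cases}
\]
where the values at $\omega_{1}$ and $\omega_{2}$ follow by continuity. Since
$k_{0}\pm\gamma/2=b_{\pm}$, the function $F$ satisfies condition (i) of Lemma
\ref{LemPositive}.

\emph{Step 3: condition (ii).} We have
$h_{F}(\theta)=k(\theta)+\frac{\gamma}{2}\cos n\theta$ and
$h_{F}(\pi-\theta)=k(\theta)-\frac{\gamma}{2}\cos n\theta$. As
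$\cos n\theta=\eps\sin n\alpha$, condition (ii) says that
\begin{equation}
k(\theta)+\beta\sin n\alpha<b\sin^{n}\alpha,\qquad
k(\theta)-\beta\sin n\alpha<b'\sin^{n}\alpha\qquad(0\leq\alpha<\pi/2).
\label{Obstacle}
\end{equation}
We use the following comparison. If $y(x_{0})=y'(x_{0})=0$ and
$y''+n^{2}y=w\geq0$ between $x_{0}$ and $x$, then
\begin{equation}
y(x)=\frac{1}{n}\int_{x_{0}}^{x}\sin(n(x-z))\,w(z)\,dz\geq0
\quad\text{provided that }|x-x_{0}|\leq\pi/n.\label{Comparison}
\end{equation}
Let $\alpha_{1}=5\alpha_{0}/3$, and note that $\alpha_{1}\leq\pi/6$. There are
three ranges.

First let $0<\theta\leq\alpha_{0}$. Both inequalities reduce to
$\cos n\theta<\cos^{n}\theta$. This follows from (\ref{Comparison}) with
$y=\cos^{n}\theta-\cos n\theta$ and $x_{0}=0$, since
$w=n(n-1)\cos^{n-2}\theta>0$.

Next let $0\leq\alpha\leq\alpha_{1}$. The function
\[
y(\alpha)=S^{-1}\sin^{n}\alpha-\sin n\alpha+\cot\alpha_{0}\cos n\alpha
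\]
vanishes together with its derivative at $\alpha_{0}$, and here
$w=n(n-1)S^{-1}\sin^{n-2}\alpha\geq0$. So $y\geq0$ in this range. As
$\sin n\alpha\geq0$, we obtain for $\alpha>0$
\[
k(\theta)+\beta\sin n\alpha\leq\beta_{1}(\sin n\alpha-\cot\alpha_{0}\cos n\alpha)
\leq\beta_{1}S^{-1}\sin^{n}\alpha<b\sin^{n}\alpha.
\]
At $\alpha=0$ the left side is $-\lambda<0$. This proves the first inequality in
(\ref{Obstacle}). Since $\alpha\leq n\alpha\leq5\pi/6\leq\pi-\alpha$, we have
$\sin n\alpha\geq\sin\alpha\geq\sin^{n}\alpha$. Subtracting $2\beta\sin n\alpha$
from the first inequality and using $b'\geq b-2\beta$ gives the second.

Finally let $\alpha_{1}\leq\alpha\leq\pi/2-\alpha_{0}$. Here
$|k(\theta)|\leq\lambda|\cos n\alpha|$, so both left sides in (\ref{Obstacle})
are at most
\[
\sqrt{\lambda^{2}+\beta_{1}^{2}}=\beta_{1}/\sin\alpha_{0}<nbS.
\]
On the other hand,
$\sin\alpha\geq\sin\alpha_{1}\geq\frac{3}{\pi}\alpha_{1}\geq\frac{3}{2}\sin\alpha_{0}$.
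By (\ref{Params}), both right sides are at least
$\frac{3}{4}(\frac{3}{2})^{n}bS$, which exceeds $nbS$ for $n\geq5$. This proves
(\ref{Obstacle}).

\emph{Step 4: the distribution.} By Lemma \ref{LemPositive} and $F(0)=1$, for
large $v$ the function $L(s)=F(s)e^{vs^{2}/2}$ is the moment generating function
of a variable $X$ with a positive continuous density. Since $\psi$ is even,
$L(s)=e^{g(s)}L(-s)$. So $X$ has symmetric zeros and the prescribed cumulants.
Moreover $\log L(\pm\sigma)\sim b_{\pm}\sigma^{n}$ as $\sigma\to+\infty$. In the
notation (\ref{Tau}), choose $r_{1}>r$ with $\tau(r_{1})>b_{+}$. Markov's
inequality gives
\[
P(X>x)\leq M\inf_{\sigma\geq0}e^{\tau(r_{1})\sigma^{n}-\sigma x}=Me^{-r_{1}x^{p}},
\qquad x\geq0,
\]
so $E(e^{rX_{+}^{p}})<\infty$. In the same way $P(X<-x)\leq Me^{-cx^{p}}$, which
gives the two-sided moment condition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorVector}]
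Almost every posterior satisfies the moment conditions and the condition on the
zeros. Fix one, and let $X$ have this law and mean $m$. For $y\in(0,\infty)^{N}$,
we have $(y\cdot X)_{+}\leq(\sum_{j}y_{j})\max_{j}(X_{j})_{+}$. So $y\cdot X$
satisfies the tail hypotheses of Theorem \ref{ThmMain}, and it has symmetric
zeros. That theorem, applied with a constant sensor, shows that $y\cdot X$ is
symmetric about $y\cdot m$. Thus $E(e^{y\cdot(X-m)})=E(e^{-y\cdot(X-m)})$ on an
open subset of $\R^{N}$, and hence on $\mathbb{C}^{N}$. So $X-m$ and $m-X$ have
the same law, and (\ref{Convex}) applies with $\delta\in\R^{N}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropAiry}]
For $\re z>0$ and $\nu>0$ we have
\[
\int_{\R}e^{zx}\mathrm{Ai}(x)^{2}dx=\frac{e^{z^{3}/12}}{2\sqrt{\pi z}},\qquad
\int_{-\infty}^{0}e^{zx}\frac{|x|^{\nu-1}}{\Gamma(\nu)}dx=z^{-\nu};
\]
see \cite{Ok02} for the first identity. Rescale the first integrand and convolve
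it with the second, taking $\nu=m-\frac{1}{2}$. This shows that for $c>0$ and
integer $m\geq1$, the function $e^{cz^{3}}z^{-m}$ is, on $\re z>0$, the Laplace
transform of a positive continuous function. For $\re w>3|\re s|$, define
\[
\Xi(w,s)=\frac{e^{(w+3s)^{3}}}{w+3s}\cdot\frac{e^{3(w-s)^{3}}}{(w-s)^{3}}
\cdot\frac{1}{w-3s}\cdot\frac{1}{(w+s)^{3}}
=\frac{e^{4w^{3}+36s^{2}w+24s^{3}}}{(w^{2}-9s^{2})(w^{2}-s^{2})^{3}}.
\]
All four linear forms have positive real part. The first two are linearly
independent, so the product of the first two factors is the Laplace transform of
a positive continuous function on $\R^{2}$. Each of the last two factors is the
transform of a nonzero positive measure on a ray. By convolution,
\[
\Xi(w,s)=\int_{\R^{2}}e^{wy+sx}G(y,x)\,dy\,dx,
\]
where $G$ is everywhere positive and, by Fatou's lemma, lower semicontinuous. In
particular, it is locally bounded below by positive constants.

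We have $|e^{z^{3}}|=\exp((\re z)^{3}-3(\re z)(\mathrm{Im}\,z)^{2})$. So for
fixed $\xi>3|\sigma|$, the function $\Xi(\xi+i\eta,\sigma+it)$ has Gaussian decay
in $(\eta,t)$. By Fourier inversion, $G$ has a continuous version, and this
version is still everywhere positive. Its restriction $\varphi(x)=G(0,x)$
satisfies
\[
e^{\sigma x}\varphi(x)=\frac{1}{4\pi^{2}}\int_{\R^{2}}
\Xi(\xi+i\eta,\sigma+it)e^{-itx}\,d\eta\,dt.
\]
The left side is thus bounded for every $\sigma$, and hence integrable for every
$\sigma$. Inverting in $t$ gives
\[
\int_{\R}e^{sx}\varphi(x)dx=\frac{1}{2\pi}\int_{\R}\Xi(\xi+i\eta,s)d\eta.
\]
With $Z=\int\varphi$, this says that (\ref{AiryL}) is the moment generating
function of the density $\varphi/Z$. The integral in (\ref{AiryL}) is even in
$s$, so $L(s)=e^{48s^{3}}L(-s)$. The odd cumulants are then read off from
(\ref{OddPart}).

For the tails, let $s=\sigma$ be real with $|\sigma|\geq1$, and choose
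$\xi=3|\sigma|+\sigma^{-2}$. On the line $w=\xi+i\eta$,
\[
|w^{2}-9\sigma^{2}|\geq|\sigma|^{-1},\qquad|w^{2}-\sigma^{2}|\geq\sigma^{2},
\qquad\re(4w^{3}+36\sigma^{2}w)\leq216|\sigma|^{3}+M-\eta^{2}.
\]
Hence, for $\sigma\geq1$,
\[
L(\pm\sigma)\leq M\sigma^{-5}e^{b_{\pm}\sigma^{3}},\qquad b_{+}=240,\quad
b_{-}=192.
\]
Markov's inequality with $\sigma=(x/3b_{\pm})^{1/2}$ gives, for large $x$,
\[
P(\pm X>x)\leq Mx^{-5/2}e^{-r_{\pm}x^{3/2}},\qquad r_{\pm}=2/\sqrt{27b_{\pm}}.
\]
Here $r_{+}=1/(18\sqrt{5})$ and $r_{-}=1/36$. The integrals
$\int_{0}^{\infty}x^{1/2}e^{r_{\pm}x^{3/2}}P(\pm X>x)dx$ therefore converge,
which is equivalent to the two stated moment conditions.
\end{proof}

\end{document}
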